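# Polynomial-Time Recovery of Block Sparse Signals at the Rank Limit for Arbitrary Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies compressed sensing of block-sparse signals when nothing is assumed about the measurement matrix beyond linear independence. The signal has $N$ blocks of length $D$, of which an arbitrary set of $K$ carry random entries, and a single measurement vector is observed. We show that if any $K+1$ column blocks are independent and $D\ge CN^2\log N$, the signal is recovered exactly in polynomial time, however badly the matrix is conditioned. Thus $(K+1)D$ measurements suffice, while an oracle that knows the support needs $KD$. The algorithm descends a non-convex penalized likelihood, and a stability analysis shows that every stationary point is close to the oracle estimate. Finally, for Gaussian entries and polynomially bounded conditioning, a second algorithm reduces the required block length to $K^{O(1)}N^{o(1)}$.

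## 1. Introduction

Compressed sensing [1], [2] seeks a sparse vector $\bar x\in\mathbb R^n$ from $m\le n$ measurements
$$y=A\bar x+v,\tag{1}$$
where $v$ is noise. Uniqueness of the sparse solution depends only on the linear independence of columns of $A$. Finding it is NP-hard in general [3], and the usual guarantees for efficient algorithms require well-conditioned submatrices. For worst-case sparse least squares, this dependence on conditioning is unavoidable under a small-set expansion hypothesis [4]. Arbitrary matrices can be handled when the support is uniformly random, with a number of measurements polynomial in the sparsity [5].

In the block-sparse problem [6], $n=ND$, the matrix $A=[A_1,\dots,A_N]$ has column blocks of width $D$, and $\bar x$ vanishes outside a set $T$ of $K$ blocks. An oracle that knows $T$ only needs $A_T$ to have full column rank, so $m=KD$ is the rank limit. The guarantees for $l_{2,1}$ minimization and greedy methods assume restricted isometry or small coherence [6]–[8]. Long blocks are known to help when $A$ is Gaussian [9], and message passing then approaches the rank limit as $D$ grows [10].

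In contrast, the MUSIC algorithm needs only that any $K+1$ blocks be independent, provided that $D\ge K$ and the nonzero entries are generic [11], [12]. However, it is restricted to matrices $A=A_0\otimes I_D$. For these, $y$ splits into $D$ snapshots that span the signal subspace. For a general $A$ there are no snapshots, and $y$ is just one vector in a subspace of dimension $KD$.

Liu, Jin and Gu [13] studied a non-convex cost for general matrices. Assuming only that $A_T$ has full column rank, they bounded the error of its minimizer in a small ball around $\bar x$ by
$$2\sqrt N\,(1+\|A_T^\dagger A_{T^c}\|)\,\|A^\dagger v\|+\|A_T^\dagger v\|,\tag{2}$$
where the last term is the error of the oracle. In their experiments with Rademacher blocks, the error nearly equals that of the oracle. Their theorem does not say how to find the ball. This raises the question of whether an efficient algorithm can match the oracle under rank conditions alone.

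In this paper, the question is answered affirmatively for long blocks with random entries. We give a cost function all of whose stationary points are accurate, for every matrix and every support. It yields exact recovery under the rank condition of MUSIC, with no structure or conditioning required of $A$. To our knowledge, no earlier efficient method approaches the rank limit for general matrices.

Section 2 formulates the algorithm, and Section 3 analyzes its stationary points. Section 4 treats blocks much shorter than $N$, and Section 5 concludes.

**Notation.** $A^*$ and $A^\dagger$ are the transpose and the pseudo-inverse, and $s_j(A)$ is the $j$th largest singular value. $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\langle X,Y\rangle=\operatorname{tr}X^*Y$. We write $V$ for the range of $A_T$ and $P^\perp$ for the projection onto $V^\perp$. Logarithms are natural, $C$ denotes absolute constants, and $N\ge2$.

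## 2. Penalized Likelihood Descent Algorithm

The matrix $A$ and the support $T$ are fixed and arbitrary. The signal and the noise are
$$\bar x_k=b_kg_k,\qquad v=\sigma g_0.\tag{3}$$
The unknown amplitudes satisfy $b_k=0$ off $T$ and $0<b_{\min}\le b_k\le b_{\max}$ on $T$. The values $b_{\min}$, $b_{\max}$ and $\sigma>0$ are known. The entries $\eta$ of $g=(g_0,\dots,g_N)$ are independent, with mean $0$, variance $1$ and $\mathbb Ee^{\eta^2/4}\le2$. This includes Gaussian and Rademacher entries. Some assumption on the signal is needed, since with $A=A_0\otimes I_D$ the worst-case block problem contains the scalar problem for every $D$.

For weights $\gamma\in(0,b_{\max}^2]^N$, put
$$\Sigma=\sigma^2I+\sum_k\gamma_kA_kA_k^*,\qquad S=\Sigma^{-1},$$
and define the cost function
$$J(\gamma)=\log\det\Sigma+y^*Sy-\beta\sum_k\log\gamma_k.\tag{4}$$
The first two terms form the cost of block sparse Bayesian learning [14], [15]. The last is a boundary-avoiding penalty of the type used for variance components in [16], here with a much larger weight $\beta$. Local ascent on such likelihoods was analyzed in [17] when there are more samples than dimensions, whereas we have one sample.

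Let
$$\ell_k=\gamma_k\operatorname{tr}(A_k^*SA_k),\qquad e_k=\gamma_k\|A_k^*Sy\|^2,\qquad \Delta_k=\ell_k-e_k.$$
Then $\partial J/\partial\log\gamma_k=\Delta_k-\beta$. We call $\gamma$ *stationary* if, for every $k$,
$$\Delta_k\le2\beta,\qquad\text{and}\qquad \Delta_k\ge\beta/2\ \text{ unless }\ \gamma_k=b_{\max}^2.\tag{5}$$
All local minima and all critical points of $J$ are stationary. The procedure is given in Table 1.

**Table 1. Penalized likelihood descent**

> **Initialize:** $\gamma_k=b_{\max}^2$ for all $k$.
>
> **While** some $k$ violates (5): divide $\gamma_k$ by $1+1/D$ if $\Delta_k>2\beta$, and multiply it by $1+1/D$ otherwise.
>
> **Output:** $\hat x_k=\gamma_kA_k^*Sy$ and $\hat T=\{k:\gamma_k\ge b_{\min}^2/(9N)\}$.

*The choice of $\beta$*: We take $\beta=12C_1^2N\log n$, where $C_1\ge1$ is the absolute constant in (9) below. In particular, $\beta\ge12$.

*The number of steps*: The matrix $E_k=\gamma_kA_k^*SA_k$ satisfies $0\preceq E_k\preceq I$, so $\ell_k\le D$. With $a=\sqrt{\gamma_k}A_k^*Sy$, the derivatives of $\ell_k$ and $e_k$ in $\log\gamma_k$ are $\operatorname{tr}(E_k-E_k^2)$ and $a^*(I-2E_k)a$. Hence $\ell_k$ and $e_k$ change by factors of at most $e^{1/D}$ during a step.

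Since $(e^{1/D}-e^{-1/D})\ell_k\le3$, we have $\Delta_k\ge2\beta-3$ throughout a downward step and $\Delta_k\le\beta/2+3$ throughout an upward step. Each step therefore lowers $J$ by at least $3\log(1+1/D)\ge1/D$. Initially the penalty is at its minimum, and $y^*Sy\le\|g\|^2$ because $\Sigma\succeq\mathbb Eyy^*$. So the number of steps is at most
$$D\left[m\log\left(1+b_{\max}^2\|A\|^2/\sigma^2\right)+\|g\|^2\right].\tag{6}$$

## 3. Stability of the Stationary Points

Let $\bar\Sigma=\mathbb Eyy^*$. Our benchmark is $x^\circ_k=b_k^2A_k^*\bar\Sigma^{-1}y$, the best linear estimator for an oracle that knows both the support and the amplitudes. Its mean square error is at most that of least squares on $T$. Put
$$d=\lceil27\beta N\rceil=O(N^2\log n).$$

**Theorem 1.** *For every $A$ and $T$, with probability at least $1-n^{-N}$, every stationary point has the following properties.*

*(i) The estimate satisfies $\|A(\hat x-x^\circ)\|^2\le5\beta N\sigma^2$.*

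*(ii) If*
$$s_d(P^\perp A_k)\ge\mu>0\quad\text{for all }k\notin T\tag{7}$$
*and $\sigma\le\mu b_{\min}/(3\sqrt N)$, then $\hat T=T$.*

*Proof.* Let $G=[\sigma I,b_1A_1,\dots,b_NA_N]$, so that $y=Gg$ and $\bar\Sigma=GG^*$. Put $M=G^*SG$, and let $\Pi=G^*\bar\Sigma^{-1}G$ be the projection onto its range. The nonzero eigenvalues $\lambda_1,\dots,\lambda_m$ of $M$ are those of $S\bar\Sigma$. Define
$$\rho_k=\frac{b_k^2}{\gamma_k},\qquad \rho=\max(1,\rho_1,\dots,\rho_N),\qquad \chi=\sum_{i=1}^m\frac{(\lambda_i-1)^2}{1+\lambda_i}.$$
Since $\bar\Sigma\preceq\rho\Sigma$, every $\lambda_i$ is at most $\rho$. The aim is to bound $\rho$ and $\chi$.

First, we use stationarity. From $\sum_k(\rho_k-1)\gamma_kA_kA_k^*=\bar\Sigma-\Sigma$ we get
$$g^*(M^2-M)g-\sum_i(\lambda_i-1)=\sum_k(1-\rho_k)\Delta_k\le2\beta N-\frac\beta2(\rho-1).\tag{8}$$
The inequality follows from (5), because $\rho_k>1$ implies $\gamma_k<b_{\max}^2$.

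Next, we prove a deviation bound that holds for all $\gamma$ at once. Let $\psi(\lambda)=2\lambda(\lambda-1)/(1+\lambda)$ and $u=N\log n$. We claim that, with probability at least $1-n^{-N}$,
$$|g^*Hg-\operatorname{tr}H|\le C_1\left(\sqrt u\,\|H\|_F+u\rho\right)\tag{9}$$
for all $\gamma$ and both $H=\psi(M)$ and $H=M-\Pi$. Two known facts are used.

- The Hanson–Wright inequality [18]: for fixed $H$, we have $|g^*Hg-\operatorname{tr}H|\le C(\sqrt t\|H\|_F+t\|H\|)$ with probability at least $1-2e^{-t}$.
- Warren's bound [19]: $q$ real polynomials of degree at most $j$ in $p\le q$ variables take at most $(8ejq/p)^p$ sign patterns in $\{-,0,+\}^q$.

Since $\psi(M)=2G^*\Sigma^{-1}G-4G^*(\Sigma+\bar\Sigma)^{-1}G$, the entries of $H/\rho$ are rational functions of the $N+1$ variables $(\gamma,\rho)$. Their degrees are at most $2m+1$ and their denominators are positive. Also $\|H/\rho\|\le2$.

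Classify the matrices $H/\rho$ by comparing each entry with each multiple of $n^{-3}$ in $[-2,2]$. Warren's bound gives at most $n^{CN}$ classes, whatever the conditioning of $A$. Two matrices in one class differ by at most $2n^{-2}$ in Frobenius norm.

Apply the Hanson–Wright inequality, with $t$ a large multiple of $u$, to one matrix from each class and to the identity. The latter gives $\|g\|^2\le Cn^2$. Passing from a representative to its whole class then costs $O(1)$, and (9) follows.

Now we combine the two estimates. For $\lambda\ge0$,
$$\psi(\lambda)\le\lambda^2-\lambda,\qquad \psi(\lambda)-(\lambda-1)=\frac{(\lambda-1)^2}{1+\lambda},\qquad \psi(\lambda)^2\le4\lambda\frac{(\lambda-1)^2}{1+\lambda}.$$
Thus $\|\psi(M)\|_F^2\le4\rho\chi$, and also $\|M-\Pi\|_F^2\le(1+\rho)\chi\le4\rho\chi$. In both cases, the right side of (9) is at most
$$\chi/2+3C_1^2u\rho=\chi/2+\beta\rho/4.\tag{10}$$
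Replacing $M^2-M$ by $\psi(M)$ shows that the left side of (8) is at least $\chi/2-\beta\rho/4$. Rearranging gives
$$2\chi+\beta\rho\le8\beta N+2\beta\le9\beta N.\tag{11}$$

For (i), note that $A(x^\circ-\hat x)=\sigma^2(S-\bar\Sigma^{-1})y$. This is $\sigma$ times the first $m$ coordinates of $(M-\Pi)g$. By (8)–(11),
$$\|(M-\Pi)g\|^2=g^*(M^2-M)g-g^*(M-\Pi)g\le2\beta N+\frac\chi2+\frac{\beta\rho}4\le5\beta N.$$

Finally, consider (ii). By (11), $\rho\le9N$, so $T\subseteq\hat T$. Suppose that $k\in\hat T\setminus T$. Then $\gamma_k\mu^2\ge\sigma^2$. By (7), there is a $d$-dimensional subspace of $V^\perp$ on which
$$z^*\Sigma z\ge2\sigma^2\|z\|^2=2z^*\bar\Sigma z.$$
Hence at least $d$ of the $\lambda_i$ are at most $1/2$. Each contributes at least $1/6$ to $\chi$, so $2\chi\ge d/3\ge9\beta N$. This contradicts (11). ∎

The penalty enters the proof at one point. The weights can adapt to the single sample, and the resulting loss in (10) grows with $\rho$, which has no a priori bound. The penalty supplies the term $-\beta\rho/2$ in (8) that absorbs this loss.

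The theorem also covers noise that is absent or adversarial.

**Corollary 1.** *Suppose that $A_T$ has full column rank and (7) holds, and put $\sigma=\mu b_{\min}/(3\sqrt N)$. Let $v$ be any vector, possibly depending on $\bar x$, with $\|v\|\le\delta\sigma$. With probability at least $1-n^{-N}-\delta$, one finds $T$, and hence an estimate with error exactly $\|A_T^\dagger v\|$. The number of arithmetic operations is polynomial in $n$ and $\log(2+b_{\max}\|A\|/\sigma)$.*

*Proof.* Add $\mathcal N(0,\sigma^2I)$ noise to $y$ and run Table 1. Given $\bar x$ and $v$, this input is within total variation distance $\delta$ of an input from model (3). So Theorem 1(ii) and (6) apply. Then solve least squares on $\hat T$ with the original $y$. ∎

Now we remark on what this gives.

1. If any $K+1$ blocks are independent and $D\ge d$, then (7) holds for every $T$ with some $\mu>0$. The condition $D\ge d$ follows from $D\ge CN^2\log N$. If any $m$ columns are independent and $D\ge d$, even $m=KD+d$ measurements suffice.
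2. For rational $A$, the nonzero singular values of $P^\perp A_k$ are at least $2^{-\mathrm{poly}(\text{input length})}$. With $v=0$, one may add Rademacher noise at a smaller rational level and apply Theorem 1 directly. Rademacher signals are then recovered in polynomial time in the bit model, with no bound on the condition number.
3. Compared with (2), no neighborhood of $\bar x$ has to be known, and for small noise the first term disappears. The price is that the blocks must be long and random.

## 4. Recovery with Shorter Blocks

The penalty in (4) protects all $N$ blocks equally, which is wasteful when $K\ll N$. In this section, the data decide which blocks to protect.

Assume that the $g_k$ are standard Gaussian and that $K$ is known. Normalize so that $\|A_k\|\le1$, and assume that $s_D(P^\perp A_k)\ge\mu$ for all $k\notin T$, where $0<\mu\le1$ is known. Put $\kappa=b_{\max}/(\mu b_{\min})$ and
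$$h=\max\{100,\lceil2\log^{1/3}(N\kappa)\rceil\},\qquad r=h^2,\qquad \alpha=e^h,\qquad R=\alpha^h,$$
$$\Phi=(2h)^r,\qquad \epsilon^2=\frac1{K\Phi^2},\qquad \Lambda=K^4\Phi^6.$$
Then $100r\alpha^2R\le\Phi$, and $\Phi=(N\kappa)^{o(1)}$ as $N\kappa\to\infty$.

The algorithm builds a matrix $W$ that keeps the true blocks small while expanding almost everything outside $V$. It borrows repeated whitening from private covariance estimation [20], added noise as a guard against adaptive reuse of data from [21], and the reweighting scheme of Clarkson [22].

For the current $W$, let $u_k$ be a unit top left singular vector of $WA_k$. Put
$$Y_0=0,\qquad Y_k=\Lambda\,WA_kA_k^*W^*/\|WA_k\|^2,$$
with $Y_k=0$ if $WA_k=0$. Let $\mathcal X$ be the convex hull of $Y_0,\dots,Y_N$. For $X\in\mathcal X$, we now write $S=(I+X)^{-1}$ and define
$$\operatorname{gap}(X;Z)=\max_{0\le k\le N}\langle S(X-Z)S,\ X-Y_k\rangle.\tag{12}$$

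**Table 2. Recovery by repeated whitening**

> **Initialize:** $W=I/b_{\max}$ and $w_k=1$ for all $k$.
>
> **Repeat** for epochs $p=1,\dots,r$:
>
> 1. *Prune.* Draw $j$ uniformly from $\{0,\dots,\lceil D/\Phi\rceil-1\}$. Then, $j$ times, draw $k$ with probability proportional to $w_k$ and set $W\leftarrow(I-u_ku_k^*)W$.
> 2. *Test.* Form $z_p=\epsilon Wy+\xi_p$ with fresh $\xi_p\sim\mathcal N(0,I)$. Flag each $k$ with $|u_k^*z_p|\ge2h-1$, and multiply its weight $w_k$ by $R$.
> 3. *Fit.* Let $\hat Z=(z_pz_p^*-I)/\epsilon^2$. Starting from $X=0$, generate $\Lambda^8$ iterates by $X\leftarrow X+\Lambda^{-4}(Y_k-X)$, where $k$ attains $\operatorname{gap}(X;\hat Z)$. Keep the iterate with the smallest $\operatorname{gap}(X;\hat Z)$, and set $W\leftarrow\sqrt\alpha\,S^{1/2}W$.
>
> **Output:** the $K$ blocks with the smallest $\|WA_k\|$.

**Theorem 2.** *Suppose that*
$$D\ge\Lambda^{14}=K^{56}(N\kappa)^{o(1)},\qquad \|v\|\le b_{\max}e^{-h^3/2}=b_{\max}(N\kappa)^{-O(1)},$$
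*where $v$ may depend on $\bar x$. Then Table 2 outputs $T$ with probability at least $1-6e^{-h}$, using polynomially many arithmetic operations and singular value decompositions.*

*Proof.* The operation count follows from $r,\Lambda^8\le D$. The algorithm sees $y$ only through the $z_p$. Since $\|W\|\le e^{h^3/2}/b_{\max}$, the noise $v$ shifts each $z_p$ by at most $\epsilon$. We may therefore take $v=0$ at a cost of $r\epsilon\le1/\alpha$ in total variation.

Write $y=\bar Ag$, where $\bar A=[b_kA_k]_{k\in T}$ and now $g\sim\mathcal N(0,I_{KD})$. Let $W_p$ be the matrix used to form $z_p$, and put $G_p=W_p\bar A$. This matrix is determined by earlier observations and independent coins. By Bayes' rule, the law of $g$ given the history through $z_p$ is $\mathcal N(\nu_p,\Omega_p^{-1})$, where
$$\Omega_p=I+\epsilon^2\sum_{l\le p}G_l^*G_l.$$

Put $E=4\alpha KD$ and $\tau=r\epsilon^2E$, so that $\alpha\tau\le D/\Phi$. An epoch *starts well* if $\|W\bar A\|_F^2\le E$ and $\|Wy\|^2\le E$ at its beginning.

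**First, we establish five events, each failing with probability at most $1/\alpha$.**

*(a) Epoch 1 starts well.* Initially $\mathbb E\|Wy\|^2=\|W\bar A\|_F^2\le KD$, so Markov's inequality applies.

*(b) Whenever epochs $1,\dots,p$ start well, no block is flagged more than $h$ times in them.*

Condition on $g$ and on the past at the beginning of an epoch that starts well, and let $\pi_k=w_k/\sum_jw_j$. One pruning step lowers $\|Wy\|^2$ by $\sum_k\pi_k(u_k^*Wy)^2$ in expectation. These decrements sum to at most $E$. Hence, at the uniformly chosen stopping point,
$$\mathbb E\sum_k\pi_k(u_k^*W_py)^2\le E\Phi/D.$$
A flag requires $\epsilon|u_k^*W_py|\ge1$ or $|u_k^*\xi_p|\ge2h-2$. So the total weight grows in expectation by a factor of at most
$$1+R\left(\epsilon^2E\Phi/D+e^{-2(h-1)^2}\right)\le3.$$
Stop at the first epoch that does not start well. By the maximal inequality for nonnegative supermartingales, the total weight stays below $\alpha3^rN\le R^h$, except with probability $1/\alpha$. This gives (b).

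*(c) For all $k\in T$ and all $p$, we have $L_{k,p}\le K\alpha\Phi\,\alpha^{f_{k,p}}$.* Here $f_{k,p}$ counts the flags of $k$ through epoch $p$, and
$$L_{k,p}^2=1+\epsilon^2b_k^2\sum_{l\le p}\|W_lA_k\|^2.$$

Let $a\in\mathbb R^{KD}$ be the unit right singular vector of $W_pA_k$ that corresponds to $u_k$, placed in block $k$. Given the past, $u_k^*z_p$ is Gaussian. By the Cauchy–Schwarz inequality, its variance satisfies
$$1+\epsilon^2u_k^*G_p\Omega_{p-1}^{-1}G_p^*u_k\ \ge\ 1+\frac{\epsilon^2(u_k^*G_pa)^2}{a^*\Omega_{p-1}a}\ \ge\ \frac{L_{k,p}^2}{L_{k,p-1}^2}.$$
Whatever its mean, $k$ therefore escapes a flag with probability at most $(2h-1)L_{k,p-1}/L_{k,p}$.

Also $L_{k,p}\le\alpha L_{k,p-1}$, since $b_k\|WA_k\|$ starts at most $1$ and grows by a factor of at most $\sqrt\alpha$ per epoch. Thus $L_{k,p}\alpha^{-f_{k,p}}(2h)^{-p}$ is a nonnegative supermartingale starting at $1$. The maximal inequality and a union bound over $T$ give (c).

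*(d) Whenever $\operatorname{tr}(\Omega_p-I)\le\tau$, we have $\|\nu_p\|^2\le\alpha\tau$.*

The martingale $\nu_p$ has predictable quadratic variation $\operatorname{tr}(I-\Omega_p^{-1})\le\operatorname{tr}(\Omega_p-I)$. Since $\Omega_p$ is known before $z_p$ is formed, we can stop before the right side exceeds $\tau$ and apply Doob's inequality.

*(e) Put $Z=G_p(\Omega_{p-1}^{-1}+\nu_{p-1}\nu_{p-1}^*)G_p^*$ and $\zeta=12D/\sqrt\Lambda$. Whenever $\|G_p\|^2\le\Lambda$ and $\|\nu_{p-1}\|^2\le KD$, every iterate of epoch $p$ satisfies*
$$|\langle S(\hat Z-Z)S,Y_k\rangle|\le\zeta\ \text{ for all }k,\qquad \left|\,\|S^{1/2}G_pg\|^2-\operatorname{tr}SZ\,\right|\le\zeta.\tag{13}$$

Condition on the history before $z_p$. An iterate is determined by a sequence of indices, so there are at most $(N+1)^{\Lambda^8}$ possible iterates. Fix one.

The quantities in (13), the first divided by $\Lambda$, are centered quadratic forms $q^*Hq-\mathbb Eq^*Hq$ with $0\preceq H\preceq I$, where $q=z_p/\epsilon$ or $q=G_pg$. In both cases $q$ is Gaussian, its covariance $Q$ has norm at most $2\Lambda$, and $\|\mathbb Eq\|^2\le\Lambda KD$. The matrix $H'=Q^{1/2}HQ^{1/2}$ has rank at most $KD$.

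By the chi-square bound of [23, Lemma 1] and the Gaussian tail bound, with probability at least $1-3e^{-t}$ the deviation is at most
$$2\|H'\|_F\sqrt t+2\|H'\|t+2\|\mathbb Eq\|\sqrt{2\|Q\|t}.$$
For $t=\Lambda^8h^3\le KD$, this is at most $12\Lambda\sqrt{KDt}\le\zeta/\Lambda$. A union bound gives (e), because $3r(N+1)^{\Lambda^8+1}e^{-t}\le1/\alpha$.

**Next, we show that every epoch starts well when (a)–(e) hold.**

Suppose that epochs $1,\dots,p$ start well. Write $G=G_p$, $\Omega=\Omega_{p-1}$ and $\nu=\nu_{p-1}$. By (b) and (c), $L_{k,p}\le K\Phi^2$. Hence
$$\sum_{k\in T}b_k^2\|W_pA_k\|^2\le\Lambda,\tag{14}$$
which implies $GG^*\in\mathcal X$ and $\|G\|^2\le\Lambda$. Pruning does not increase $\|W\bar A\|_F$, so $\operatorname{tr}(\Omega-I)\le\tau$. By (d), $\|\nu\|^2\le D/\Phi$, and therefore (13) holds.

The fit is an inexact Frank–Wolfe method, which we analyze as in [24]. Its objective is
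$$\Psi(X)=\log\det(I+X)+\operatorname{tr}S(I+Z),\qquad \nabla\Psi(X)=S(X-Z)S.$$
We have $\Psi(0)-\Psi(X)\le\operatorname{tr}Z\le2\Lambda KD$. A difference $H$ of two points of $\mathcal X$ satisfies $\|H\|\le\Lambda$ and $\|H\|_F^2\le2\Lambda^2D$. The second derivative of $\Psi$ along $H$ is therefore at most
$$2\|H\|_F^2+2\|H\|^2\operatorname{tr}Z\le8\Lambda^3KD.$$
By (13), each step lowers $\Psi$ by at least $\Lambda^{-4}(\operatorname{gap}(X;Z)-2\zeta)-4\Lambda^{-5}KD$. Summing over the steps, some iterate has $\operatorname{gap}(X;Z)\le2\zeta+6KD/\Lambda$. The gaps for $Z$ and $\hat Z$ differ by at most $2\zeta$, so the retained iterate satisfies
$$\langle S(X-Z)S,\ X-GG^*\rangle\le6\zeta+6KD/\Lambda\le D/\Phi.\tag{15}$$

Take a singular value decomposition $S^{1/2}[I,G]=\sum_{i=1}^m\sqrt{\lambda_i}\,a_iq_i^*$. Put $c_i=q_i^*(I\oplus\Omega^{-1})q_i$ and $t_i=q_i^*(0,\nu)$. The left side of (15) equals
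$$\sum_i(\lambda_i-1)(c_i\lambda_i-1)+\sum_i\lambda_i(\lambda_i-1)t_i^2.\tag{16}$$
Since $\lambda(\lambda-1)\ge\lambda-1$, the second sum is at least $\|S^{1/2}G\nu\|^2-\|\nu\|^2$.

For the first sum, we have $0<c_i\le1$ and $1/c_i\le q_i^*(I\oplus\Omega)q_i$, so $\sum_i(1/c_i-1)\le\tau$. Moreover, for $0<c\le1$ and $\lambda\ge0$,
$$(\lambda-1)(c\lambda-1)\ge\tfrac14\mathbf 1_{\lambda\le1/2}+(\lambda-2)_+-3(1/c-1).$$
This is immediate for $\lambda\le1$ and for $\lambda\ge2/c$. In between, the left side is at least $-(1/c-1)/4$, and $(\lambda-2)_+\le2(1/c-1)$. Substituting these bounds into (15) and (16) gives
$$\tfrac14\#\{i:\lambda_i\le\tfrac12\}+\sum_i(\lambda_i-2)_++\|S^{1/2}G\nu\|^2\le3D/\Phi.\tag{17}$$

Since $G$ has rank at most $KD$, we have $\|S^{1/2}G\|_F^2\le2KD+\sum_i(\lambda_i-2)_+$. Therefore
$$\operatorname{tr}SZ\le\|S^{1/2}G\|_F^2+\|S^{1/2}G\nu\|^2\le3KD,$$
and (13) gives $\|S^{1/2}Gg\|^2\le4KD$. Thus epoch $p+1$ starts well. By induction, (14) and (17) hold in every epoch.

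**Finally, we show that the false blocks are expanded.**

We maintain a subspace $U\supseteq V$ and a number $\omega$ such that
$$\|Wa\|\ge\omega\operatorname{dist}(a,U)\quad\text{for all }a.\tag{18}$$
Initially $U=V$ and $\omega=1/b_{\max}$. Given (18), there is a linear contraction $F$ with $FW=\omega P_{U^\perp}$, where $P_{U^\perp}$ projects onto $U^\perp$. Applying $F$ shows that, for every subspace $U'$,
$$\operatorname{dist}(Wa,\,WV+U')\ge\omega\operatorname{dist}(a,\,U+FU').\tag{19}$$
Taking $U'=\operatorname{span}(u_k)$, a pruning step preserves (18) after adding at most one dimension to $U$.

For the fit, (17) gives $I+X\preceq2(I+GG^*)+H$ for some $H\succeq0$ of rank at most $12D/\Phi$. Hence
$$\|S^{1/2}Wa\|^2\ge\tfrac12\operatorname{dist}(Wa,\,WV+\operatorname{range}H)^2.$$
By (19), the fit multiplies $\omega^2$ by $\alpha/2$ and adds at most $12D/\Phi$ dimensions to $U$.

At the end, $\dim U-\dim V\le13rD/\Phi<D$. For each $k\notin T$, there is thus a unit vector $x$ with $P^\perp A_kx\perp U$, and so $\operatorname{dist}(A_kx,U)\ge\mu$. By (18) and (14), the final $W$ satisfies
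$$\|WA_k\|^2\ge\frac{(\alpha/2)^r\mu^2}{b_{\max}^2}\quad(k\notin T),\qquad \|WA_k\|^2\le\frac{\alpha\Lambda}{b_{\min}^2}\quad(k\in T).$$
The first bound exceeds the second provided that
$$h^2(h-\log2)>h+6h^2\log(2h)+4\log K+2\log\kappa.$$
This holds because $h\ge100$ and $4\log K+2\log\kappa\le h^3/2$. Hence the output is $T$. ∎

When $\kappa\le N^{O(1)}$, Theorem 2 works from $(K+1)D$ measurements with blocks of length $K^{O(1)}N^{o(1)}$. If $A_T$ has full column rank, least squares on the output again has error exactly $\|A_T^\dagger v\|$. The exponents have not been optimized and the constants are very large, so the interest of this theorem is asymptotic.

## 5. Conclusion

For long blocks with random entries, linear independence of any $K+1$ blocks is enough for efficient exact recovery from one measurement vector. This extends the guarantee of MUSIC from Kronecker matrices to all matrices. The underlying cost is non-convex, but all of its stationary points stay close to the oracle, with a bound that does not depend on conditioning. A second algorithm handles blocks much shorter than $N$ when the entries are Gaussian and the conditioning is polynomial.

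The results are theoretical, and they assume equal variances within each block. It remains open whether a block length of order $K\operatorname{polylog}N$ suffices for every matrix.
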